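# Byzantine-Resilient Federated Subspace Estimation: The Optimal Constant Is √3 for Fault Fractions in [1/3, 1/2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $L$ nodes reports an $r$-dimensional subspace of $\mathbb R^n$, and all but $t$ reports are within Frobenius subspace distance $\delta$ of an unknown subspace. Singh and Vaswani showed that their Subspace-Median algorithm has error at most $23\delta$ when 60% of the reports are accurate. A rule for general metric spaces attains $2\delta$. We give a deterministic rule with error at most $\sqrt3\,\delta$ for every $\delta$ and every $t<L/2$. For $L/3\le t<L/2$ and all $1\le r<n$, no smaller constant is valid for all $\delta$. If $\delta<1/2$ is known, a variant attains $(2/\sqrt3)\delta+O(\delta^3)$. For $t<L/3$, we obtain a constant below $1.47$. These results concern accuracy and not running time: the rules range over subsets of the nodes, and those valid for all $\delta$ contain one non-convex step.

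## I. Introduction

In federated subspace estimation, every node computes a principal subspace from its own data and sends a basis for it to a center. Some nodes may be Byzantine: they see everything, collude, and send whatever they like. Good nodes can also be inaccurate because of unlucky samples. The center has to combine the reports into one subspace.

Singh and Vaswani [1], [2] solve this problem using the geometric median (GM) of the reported projection matrices. Their main theorem allows a fraction $\tau<0.4$ of Byzantine nodes and assumes that each good node has error at most $\delta$ with probability (w.p.) at least $1-p$. The output then has error at most $23\delta$ w.p. at least $1-c_0-\exp(-L\psi(0.4-\tau,p))$. Here $\psi$ is the binary KL divergence and $c_0$ is the failure probability of the GM solver. This work finds the best constant that can replace 23.

### A. Existing Work

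*1) General metric spaces.* The rule of Nemirovsky and Yudin [3] returns the report with the smallest majority ball and has error $3\delta$. It is applied to subspaces in [5], [6]. Hsu and Sabato [4] search over all possible centers and obtain $2\delta$, which they show is optimal for general metrics. To our knowledge, this is the best earlier bound for subspaces that holds for every $\delta$.

*2) Vectors.* With a fraction $\alpha$ of outliers, the GM has constant $(1-\alpha)/\sqrt{1-2\alpha}$ [7], which is about $1.34$ at $\alpha=0.4$. Cambus et al. [8] obtain a constant below $\sqrt2$, relative to the smallest ball enclosing the good vectors, under any good majority. The related problem of plurality points was solved in the plane by Aronov et al. [9] and studied in higher dimensions by Filtser and Filtser [10].

When applied to projection matrices, vector rules generally do not return a projection matrix. Rounding costs little as $\delta\to0$, but it can double the error otherwise. Guarantees for intrinsic medians under positive curvature [11] require the inputs to be localized.

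*3) Averaging.* Under further assumptions on the local matrices, one can average and get an error smaller than $\delta$ [5], [12]. As in the theorem of [1], we assume only a bound on each good node's error.

### B. Our Contributions

Our main contribution is the Anchored Subspace Center, which has error at most $\sqrt3\,\delta$ under any accurate majority (Lemma 3.1 and Theorem 3.2). It does not need to know $\delta$. Theorem 3.3 shows that the constant is optimal, in every dimension and rank, once a third of the nodes can be faulty. Table I compares the guarantees.

We also give a sharper bound for known $\delta<1/2$, and we show that the optimal constant drops when fewer than a third of the reports are faulty (Theorem 3.4).

**Table I. Error bounds that hold for every $\delta$.**

| Method | Accurate reports needed | Error |
|---|---|---|
| Subspace-Median [1] | 60% | $23\delta$ |
| Best report [3] | more than half | $3\delta$ |
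| Smallest majority ball [4] | more than half | $2\delta$ |
| **Proposed** | more than half | $\sqrt3\,\delta$ (optimal) |
| **Proposed** | more than two thirds | $1.47\,\delta$ |

### C. Novelty of Our Proof Techniques

We start from the estimate of [4], which we call the anchor, and improve it by one convex program over the Fantope, the convex hull of the rank-$r$ projection matrices (see, e.g., [13]). A penalty toward the anchor creates a spectral gap in the optimality conditions. The solution is therefore an exact subspace and needs no rounding. In the eigenbasis supplied by those conditions, the error analysis splits into $n$ scalar inequalities.

The analysis also uses a fact about vectors, Lemma 5.1, which is close to the questions of [9], [10]. We prove it in full because we have no published source to quote. We use it only as a tool and claim no priority for it.

### D. Organization

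Sec. II sets up the problem. Sec. III gives the algorithm and its guarantees, and Sec. IV applies them to PCA. The remaining proofs are in Sec. V, and Sec. VI concludes.

## II. Problem Setting and Notation

Fix $1\le r<n$. The unknown subspace has an $n\times r$ orthonormal basis $U^*$. Node $\ell\in[L]$ reports a basis $U_\ell$, and the center sees only these reports. The subspace distance is
$$SD_F(U,U')=\|(I-UU^\top)U'\|_F .$$
A report is *accurate* if $SD_F(U^*,U_\ell)\le\delta$. The integer $t<L/2$ bounds the number of inaccurate reports.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and
$$\psi(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

We represent a subspace by its reflection $2UU^\top-I$, because a reflection maps unit vectors to unit vectors. Let $\mathcal R$ be the set of these reflections, and let $R_\ell$ and $R^*$ be those of $U_\ell$ and $U^*$. In these coordinates the Fantope is
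$$\mathcal F=\{X=X^\top:\ \|X\|\le1,\ \operatorname{tr}X=2r-n\}\supset\mathcal R .$$
For $X,X'\in\mathcal F$, define
$$D(X,X')=\frac{n-\langle X,X'\rangle}{4},\qquad \rho(X)=\min_{S\subseteq[L],\,|S|=L-t}\ \max_{\ell\in S}D(X,R_\ell).$$
The function $D$ is affine in each argument and equals $SD_F^2$ on reflections. Thus $\rho(R^*)\le\delta^2$ whenever at least $L-t$ reports are accurate.

## III. Resilient Federated Subspace Estimation

### A. Anchored Subspace Center: Key Ideas

Suppose that three nodes report coplanar lines at mutual angles of $60^\circ$, with $t=1$ and $\delta=1/2$. The truth could be any of the three lines that bisect these angles.

The GM of the three projection matrices is half the identity on the plane, so it prefers no direction. If the center outputs a reported line, one bisector is perpendicular to it, and the error can be $1=2\delta$. If the center outputs a bisector, the error is at most $\sqrt3\,\delta$. Here the center has to break the symmetry by committing to one candidate.

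When the reports are close together, it is better to move to the middle of the candidates. For large $r$, both situations can occur at once in different directions. The following algorithm handles them together.

**Algorithm 1: Anchored Subspace Center**

*Parameters:* $t<L/2$, numbers $\lambda,\kappa\ge0$, and a compact set $\mathcal C\subseteq\mathcal F$.

1. **Nodes** $\ell=1,\dots,L$: send $U_\ell$.
2. **Center:** orthonormalize each report, replacing malformed ones arbitrarily, and form $R_\ell$.
3. If $\lambda>0$, compute an anchor $R_0\in\arg\min_{R\in\mathcal R}\rho(R)$.
4. Compute
$$Y\in\arg\min_{Y'\in\mathcal F}\Big\{\lambda D(Y',R_0)+\max_{X\in\mathcal C}\big[D(Y',X)-\kappa\rho(X)\big]\Big\}.$$
5. Output $U_{out}$, the top $r$ eigenvectors of $Y$.

We use three parameter settings.

- **Setting A:** $\lambda=4/3$, $\kappa=5/3$, $\mathcal C=\mathcal F$.
- **Setting B** (for known $\delta<1/2$): $\lambda=\kappa=0$ and $\mathcal C=\{X\in\mathcal F:\rho(X)\le\delta^2\}$. If this set is empty, the output is arbitrary.
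- **Setting C** (for $1\le t<L/3$): $\lambda=\kappa=\beta$ and $\mathcal C=\mathcal F$, where $\beta=(1-s^2)^{-1/2}$ and $s=\min\{1/2,\ t/(L-2t)\}$.

### B. Guarantees

For $0\le\delta<1/2$, let $\varphi(\delta)$ be the solution in $[0,1/\sqrt2)$ of
$$\varphi^2(1-\varphi^2)=\tfrac43\,\delta^2(1-\delta^2).$$
It satisfies $\varphi(\delta)=\frac{2}{\sqrt3}\delta+O(\delta^3)$.

**Lemma 3.1.** *Let $t<L/2$, and suppose that at least $L-t$ reports are accurate.*

1. *In Setting A, $SD_F(U^*,U_{out})\le\sqrt3\,\delta$.*
2. *If $\delta<1/2$, then in Setting B, $SD_F(U^*,U_{out})\le\varphi(\delta)$.*

**Theorem 3.2 (Anchored Subspace Center).** *Let $0\le\tau<1/2$ and $0<p<a:=\frac{1/2-\tau}{1-\tau}$. Suppose that, for a fixed set of at least $(1-\tau)L$ nodes, the reports are independent and satisfy*
$$\Pr\big(SD_F(U^*,U_\ell)\le\delta\big)\ge1-p .$$
*The other reports are arbitrary. Run Algorithm 1 in Setting A with $t=\lceil L/2\rceil-1$. Then, w.p. at least $1-\exp(-(1-\tau)L\,\psi(a,p))$,*
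$$SD_F(U^*,U_{out})\le\sqrt3\,\delta .$$
*If $\delta<1/2$ and Setting B is used, the error is at most $\varphi(\delta)$ with the same probability.*

Independence is also needed for the probability bound of [1]. That bound applies when $p<0.4-\tau$, and in this range ours is stronger. It has no $c_0$ term, and convexity of $\psi(\cdot,p)$ gives
$$(1-\tau)\psi(a,p)\ge\psi(\tfrac12-\tau+\tau p,\ p)>\psi(0.4-\tau,p).$$

### C. Optimality

**Theorem 3.3 (Lower bound).** *Let $L/3\le t<L/2$. Consider any rule, possibly randomized and possibly knowing $\delta$, that maps the reports to an $r$-dimensional subspace. In each case below, there are a $U^*$ and fixed reports, at least $L-t$ of them accurate, for which the stated error occurs w.p. at least $1/3$.*

1. *For any $1\le r<n$ and $\delta=1/2$: error at least $\sqrt3\,\delta$.*
2. *For $n\ge r+2$ and any $0<\delta<1/2$: error at least $2\delta/\sqrt3$.*

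So $\sqrt3$ cannot be lowered in Theorem 3.2. This remains true if one keeps the restriction $\tau<0.4$ of [1].

For $L/3\le t<L/2$, the results also describe the dependence on $\delta$. If $n\ge r+2$, Setting B is optimal up to a factor $1+O(\delta^2)$. The best worst-case error has a jump: it is below $1/\sqrt2$ for all $\delta<1/2$ and equals $\sqrt3/2$ at $\delta=1/2$.

### D. Fewer Than One Third Faulty Reports

**Theorem 3.4.** *Let $1\le t<L/3$. If at least $L-t$ reports are accurate, then in Setting C,*
$$SD_F(U^*,U_{out})\le\sqrt{1+\beta}\;\delta,\qquad\text{where }\sqrt{1+\beta}\le\sqrt{1+2/\sqrt3}<1.47 .$$
*Conversely, suppose that $n=2r$ is a power of two larger than $L$. Then no deterministic rule has a constant, valid for all $\delta$, that is smaller than $\sqrt{2/(1+(t+1)^{-1/2})}$.*

Both constants tend to $\sqrt2$ when $t\to\infty$ and $t/L\to0$. For vectors, the GM constant tends to 1 in the same limit.

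**Remark 3.5 (Cost).** Each node sends $nr$ numbers once, as in [1]. The center does much more work than in [1], and our statements assume exact optimization.

Step 4 is convex. Its objective is evaluated by solving $\binom Lt$ semidefinite programs, which is a constant number when $L$ is constant, as it is taken to be in [2].

Step 3 is non-convex, and we do not claim a polynomial-time method for it. Setting B omits this step. In Setting A one can avoid it by taking as anchor the report with the smallest $\rho$. The triangle inequality then gives $\rho(R_0)\le4\delta^2$, and (9) below gives error at most $\sqrt7\,\delta$.

## IV. Resilient Federated PCA

Suppose that each good node runs PCA on its own $\tilde q$ independent samples and achieves $SD_F^2(U^*,U_\ell)\le A/\tilde q$ w.p. at least $1-p$. In the $K$-sub-Gaussian model of [1], with top eigenvalue $\sigma_1^*$ and eigengap $\Delta$, the quantity $A$ is of order $K^4(\sigma_1^*/\Delta)^2nr$.

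**Corollary 4.1.** *Let $\tau$ and $p$ be as in Theorem 3.2. With the probability stated there, Setting A has error at most $\epsilon$ if $\tilde q\ge3A/\epsilon^2$. For $\epsilon<1/\sqrt2$, Setting B with $\delta^2=\frac34\epsilon^2(1-\epsilon^2)$ has error at most $\epsilon$ if*
$$\tilde q\ge\frac{4A}{3\epsilon^2(1-\epsilon^2)}.$$

*Proof.* For the first claim, apply Theorem 3.2 with $\delta=\epsilon/\sqrt3$. For the second, $\delta<1/2$ and $\frac43\delta^2(1-\delta^2)\le\epsilon^2(1-\epsilon^2)$, so $\varphi(\delta)\le\epsilon$. ∎

The bound $23\delta$ requires $\tilde q\ge529A/\epsilon^2$. The order of the sample complexity is the same in all three cases.

## V. Proofs

### A. Three Lemmas on Majorities

**Lemma 5.1.** *Let $x_1,\dots,x_m$ and $u_1,\dots,u_k$ be unit vectors in a Euclidean space, with $0\in\operatorname{conv}\{x_j\}$. Let $\nu$ be a probability distribution on $[k]$. Then $\nu\{i:\langle x_j,u_i\rangle>1/2\}\le1/2$ for some $j$.*

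*Proof.* Suppose not, and let $m$ be the smallest size of a counterexample. In any counterexample of this size, no proper subfamily of the $x_j$ has $0$ in its convex hull. By Carathéodory's theorem, the $x_j$ therefore form a simplex that spans a space of dimension $m-1$ and has $0$ in its interior.

*Step 1: reduction to $k\le m$.* Project each $u_i$ onto that space and renormalize, replacing a zero projection by any unit vector in the space. Positive inner products do not decrease, so we may work in $\mathbb R^{m-1}$.

Let $E=\{(j,i):\langle x_j,u_i\rangle>1/2\}$. The linear program
$$\min\sum_i w_i\quad\text{subject to}\quad w\ge0,\qquad\sum_{i:(j,i)\in E}w_i\ge1\quad(j\in[m])$$
has value less than 2. It has a basic optimal solution with at most $m$ nonzero entries. Replace $\nu$ by this solution, normalized, and delete the unused $u_i$. We still have a counterexample, and now $k\le m$.

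*Step 2: an extremal configuration.* Keep $E$ and $\nu$ fixed. Maximize $\eta=\min_{(j,i)\in E}\langle x_j,u_i\rangle$ over all unit vectors in $\mathbb R^{m-1}$ with $0\in\operatorname{conv}\{x_j\}$. A maximizer exists by compactness, and it is a counterexample because $\eta>1/2$. Any two indices $j$ have a common neighbor in $E$, so $\eta=1$ would make all the $x_j$ equal. Hence $\eta<1$.

Since $0$ is interior to the simplex, small perturbations preserve the convex hull constraint. So no tangent direction strictly increases all the inner products in $E$ that equal $\eta$. By Gordan's theorem of the alternative, there are weights $\omega_{ji}\ge0$ on these tight pairs, summing to one, such that
$$\sum_i\omega_{ji}(u_i-\eta x_j)=0\ \ \text{for all }j,\qquad\sum_j\omega_{ji}(x_j-\eta u_i)=0\ \ \text{for all }i.\tag{1}$$

Put $a_j=\sum_i\omega_{ji}$ and $b_i=\sum_j\omega_{ji}$. Summing (1) gives $\sum b_iu_i=\eta\sum a_jx_j$ and $\sum a_jx_j=\eta\sum b_iu_i$, so both sums vanish. In particular, every $a_j$ is positive. By (1), the $u_i$ with $b_i>0$ span $\mathbb R^{m-1}$. They are also linearly dependent. Therefore $k=m$ and every $b_i$ is positive.

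*Step 3: a matrix identity.* Let $M_{ji}=\omega_{ji}/\sqrt{a_jb_i}$. Let $P$ and $Q$ be the matrices with rows $\sqrt{a_j}\,x_j^\top$ and $\sqrt{b_i}\,u_i^\top$. With square roots of vectors taken entrywise,
$$M\sqrt b=\sqrt a,\qquad M^\top\sqrt a=\sqrt b,\qquad MQ=\eta P,\qquad M^\top P=\eta Q .$$
The columns of $P$ span $(\sqrt a)^\perp$ and those of $Q$ span $(\sqrt b)^\perp$. It follows that
$$MM^\top=\eta^2I+(1-\eta^2)\sqrt a\sqrt a^{\top},\qquad M^\top M=\eta^2I+(1-\eta^2)\sqrt b\sqrt b^{\top}.\tag{2}$$

*Step 4: the contradiction.* Fix $i$, and put $\pi_j=\omega_{ji}/b_i$ and $\theta_j=\omega_{ji}/a_j$. After normalization, each equation in (1) is a vanishing convex combination of vectors of the same length $\sqrt{1-\eta^2}>0$. No weight in such a combination exceeds $1/2$. Thus $\pi_j,\theta_j\le1/2$.

Relabel so that $\theta_1\ge\theta_2\ge\cdots$. The $(i,i)$ entry of $M^\top M$ gives $\sum_j\pi_j\theta_j=\eta^2+(1-\eta^2)b_i$. The bound $(MM^\top)_{12}\ge M_{1i}M_{2i}$ gives $\theta_1\theta_2\le(1-\eta^2)b_i$. Since $\sum_j\pi_j=1$,
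$$\eta^2\le\sum_j\pi_j\theta_j-\theta_1\theta_2\le\frac{\theta_1+\theta_2}2-\theta_1\theta_2=\frac14-\Big(\frac12-\theta_1\Big)\Big(\frac12-\theta_2\Big)\le\frac14 .$$
This contradicts $\eta>1/2$. ∎

The next two lemmas share the following setup. The set $J\subseteq[L]$ satisfies $t<|J|/2$. The random pair $(Z,S)$ takes finitely many values, with $S\subseteq J$ and $|J\setminus S|\le t$. The number $s$ is either $1/2$ or $t/(|J|-t)$. The second choice corresponds to the GM constant of [7].

**Lemma 5.2.** *If $Z$ and the fixed points $z_\ell$, $\ell\in J$, lie in a Euclidean space, then*
$$(1-s^2)\,\mathbb E\|Z-\mathbb EZ\|^2\le\mathbb E\max_{\ell\in S}\|Z-z_\ell\|^2 .$$

*Proof.* List the outcomes as $(Z_j,S_j)$, and take any $r_j>\max_{\ell\in S_j}\|Z_j-z_\ell\|$. Let $y$ minimize $\max_j\|y-Z_j\|/r_j$, and call $j$ active if it attains the maximum. Then $y$ lies in the convex hull of the active $Z_j$, since otherwise a small move toward that hull would lower the maximum.

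Suppose that the minimum exceeds $(1-s^2)^{-1/2}$. Put $x_j=Z_j-y$ and $u_\ell=z_\ell-y$. For active $j$ and $\ell\in S_j$, we have $\|x_j-u_\ell\|^2<(1-s^2)\|x_j\|^2$, and so
$$2\langle x_j,u_\ell\rangle>s^2\|x_j\|^2+\|u_\ell\|^2\ge2s\|x_j\|\|u_\ell\|.$$
Normalize the active $x_j$ and all the $u_\ell$, replacing a zero $u_\ell$ by any unit vector. The origin is still in the convex hull of the active $x_j$. For $s=1/2$, this contradicts Lemma 5.1 with $\nu$ uniform. For $s=t/(|J|-t)$, every active $j$ has $\langle x_j,\sum_\ell u_\ell\rangle>s(|J|-t)-t=0$, which is again a contradiction.

Thus $(1-s^2)\|Z_j-y\|^2\le r_j^2$ for all $j$. Take expectations, use $\mathbb E\|Z-\mathbb EZ\|^2\le\mathbb E\|Z-y\|^2$, and let each $r_j$ decrease to its lower limit. ∎

**Lemma 5.3.** *If $Z$ is an $n\times n$ matrix, then for every orthonormal basis $e_1,\dots,e_n$,*
$$\mathbb E\min_{\ell\in S}\langle Z,R_\ell\rangle\le\sum_{i=1}^n\sqrt{T_i},\qquad T_i:=s^2\,\mathbb E\|Ze_i\|^2+(1-s^2)\|\mathbb EZe_i\|^2 .$$

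*Proof.* Let $G=\sum_i\gamma_ie_ie_i^\top$ with all $\gamma_i>0$. Apply Lemma 5.2 in the Frobenius norm to $ZG^{-1}$ and the points $R_\ell G$. We have $\|R_\ell G\|_F^2=\sum_i\gamma_i^2$ and $\langle ZG^{-1},R_\ell G\rangle=\langle Z,R_\ell\rangle$. Expanding the squares gives
$$2\,\mathbb E\min_{\ell\in S}\langle Z,R_\ell\rangle\le\sum_i\big(\gamma_i^2+\gamma_i^{-2}T_i\big).$$
Take the infimum over each $\gamma_i$. ∎

### B. Optimality Conditions for Step 4

Assume that $\mathcal C$ is nonempty. The convex hull of $\{(X,\rho(X)):X\in\mathcal C\}$ is compact. The function $\lambda D(Y',R_0)+D(Y',\bar X)-\kappa\bar\rho$ is affine in $Y'\in\mathcal F$ and in the point $(\bar X,\bar\rho)$ of this hull. By the minimax theorem, the minimizer $Y$ belongs to a saddle point.

Write the other half of the saddle point as $\bar X=\mathbb EX$ and $\bar\rho=\mathbb E\rho(X)$, where $X$ is a random element of $\mathcal C$ with finitely many values. The two saddle conditions are
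$$D(Y,X')-\kappa\rho(X')\le D(Y,\bar X)-\kappa\bar\rho\quad\text{for all }X'\in\mathcal C,\tag{3}$$
$$Y\text{ maximizes }\langle\,\cdot\,,N\rangle\text{ over }\mathcal F,\quad\text{where }N=\lambda R_0+\bar X.\tag{4}$$

Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $N$. Suppose that $N$ has $r$ positive and $n-r$ negative eigenvalues. Then $\operatorname{sign}(N)\in\mathcal R$, so (4) forces $e_i^\top Ye_i$ to equal the sign of the $i$-th eigenvalue. Since $\|Y\|\le1$, we get
$$Y=\operatorname{sign}(N)\in\mathcal R,\qquad Ye_i=\frac{Ne_i}{\|Ne_i\|},\qquad SD_F^2(U^*,U_{out})=D(Y,R^*).\tag{5}$$
If $\lambda>1$, the eigenvalue condition holds by Weyl's inequality, because $\|\bar X\|\le1$. So (5) holds in Settings A and C.

In what follows, $S$ is a set attaining the minimum in $\rho(X)$. Thus $\min_{\ell\in S}\langle X,R_\ell\rangle=n-4\rho(X)$. Likewise, $S_0$ attains $\rho_0:=\rho(R_0)$.

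### C. Proof of Lemma 3.1, Part 1

Here $\lambda=4/3$ and $\kappa=5/3$. Up to and including (9), $R_0$ can be any element of $\mathcal R$. Define
$$a_i=R_0e_i,\quad x_i=Xe_i,\quad\bar x_i=\bar Xe_i,\quad h_i=\langle a_i,\bar x_i\rangle,\quad v_i=\|\bar x_i\|^2-h_i^2,\quad c_i=\sqrt{2+2h_i}.$$
Note that $\|a_i\|=1$, $\|x_i\|\le1$, $|h_i|\le1$ and $v_i\ge0$.

*Step 1: two majorities intersect.* For each outcome of $X$, choose $\ell\in S\cap S_0$. Since $\|R_\ell e_i\|=1$,
$$2n-4\rho_0-4\rho(X)\le\langle R_0+X,R_\ell\rangle\le\sum_i\|a_i+x_i\| .$$
We have $\mathbb E\|a_i+x_i\|^2\le2+2h_i$, so Jensen's inequality gives
$$2n-4\rho_0-4\bar\rho\le\sum_ic_i.\tag{6}$$

*Step 2: mixing in the anchor.* Apply Lemma 5.3, with $J=[L]$ and $s=1/2$, to the random pair that equals $(R_0,S_0)$ w.p. $1/3$ and $(X,S)$ w.p. $2/3$. The mean of this matrix maps $e_i$ to $(a_i+2\bar x_i)/3$, and
$$\|a_i+2\bar x_i\|^2=(1+2h_i)^2+4v_i=(c_i^2-1)^2+4v_i .$$
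Therefore
$$n-\tfrac43\rho_0-\tfrac83\bar\rho\le\frac12\sum_i\sqrt{1+\tfrac13(c_i^2-1)^2+\tfrac43v_i}.$$
To remove the square root, use the identity
$$\big(1+(c-1)^2\big)^2-1-\tfrac13(c^2-1)^2=\tfrac23(c-1)^2(c-2)^2\ge0,$$
together with $\sqrt{B^2+4v/3}\le B+2v/3$ for $B\ge1$ and $v\ge0$. This gives
$$n-\tfrac43\rho_0-\tfrac83\bar\rho\le\sum_i\Big(\frac{1+(c_i-1)^2}2+\frac{v_i}3\Big)=\sum_i\Big(2+h_i-c_i+\frac{v_i}3\Big).\tag{7}$$

*Step 3: the gain from leaving the anchor.* Fix $i$ and drop the subscript. Let $u=\lambda+h>0$ and $w=\|\lambda a+\bar x\|=\sqrt{u^2+v}$, so that $u\le w\le7/3$. By (5), $Ye=(\lambda a+\bar x)/w$. Using $w-u=v/(w+u)$,
$$\langle Ye,\bar x\rangle-h=\frac{hu+v}{w}-h=\frac{v(w+\lambda)}{w(w+u)}\ge\frac{v(w+\lambda)}{2w^2}\ge\frac{33}{98}\,v\ge\frac v3 .$$
The second inequality holds because $(w+\lambda)/w^2$ decreases in $w$. Summing over $i$,
$$\sum_i\Big(h_i+\frac{v_i}3\Big)\le\langle Y,\bar X\rangle.\tag{8}$$

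*Step 4: conclusion.* Add (6) and (7), and then use (8):
$$3n-\tfrac{16}3\rho_0-\tfrac{20}3\bar\rho\le2n+\langle Y,\bar X\rangle .$$
This says that $D(Y,\bar X)\le\frac43\rho_0+\frac53\bar\rho$. By (3) with $X'=R^*$, and by (5),
$$SD_F^2(U^*,U_{out})\le\tfrac43\rho(R_0)+\tfrac53\rho(R^*).\tag{9}$$
The anchor of Algorithm 1 satisfies $\rho(R_0)\le\rho(R^*)\le\delta^2$. So the right side is at most $3\delta^2$. ∎

### D. Proof of Lemma 3.1, Part 2

Here $R^*\in\mathcal C$, $N=\bar X$ and $\bar\rho\le\delta^2$. Write the eigenvalues of $\bar X$ as $2y_i-1$, where $1\ge y_1\ge\dots\ge y_n\ge0$ and $\sum_iy_i=r$. Lemma 5.3 with $s=1/2$, applied to $(X,S)$, gives
$$\sum_ig(y_i)\le4\delta^2<1,\qquad g(y):=1-\tfrac12\sqrt{1+3(2y-1)^2}.\tag{10}$$
The function $g$ is concave, with $g(y)=g(1-y)$, $g(0)=0$ and $g(1/2)=1/2$. Hence $g(y)\ge\min(y,1-y)$.

If $y_r<1/2$, then $\sum_ig(y_i)\ge\sum_{i\ge r}y_i\ge1$. If $y_{r+1}>1/2$, then $\sum_ig(y_i)\ge\sum_{i\le r+1}(1-y_i)\ge1$. Both contradict (10), so $y_r\ge1/2\ge y_{r+1}$.

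Put $\xi=\sum_{i\le r}(1-y_i)=\sum_{i>r}y_i$. Then $2\xi\le\sum_ig(y_i)<1$, which gives $y_r>1/2>y_{r+1}$. So (5) holds and $D(Y,\bar X)=\xi$. By (3), the squared error is at most $\xi$.

A concave function that vanishes at 0 is subadditive. Applying this to each of the two sums defining $\xi$, we get $2g(\xi)\le4\delta^2$ from (10). This rearranges to $\xi(1-\xi)\le\frac43\delta^2(1-\delta^2)$. Since $\xi<1/2$, we conclude that $\xi\le\varphi(\delta)^2$. ∎

### E. Proof of Theorem 3.2

Let $L_g\ge(1-\tau)L$ be the number of good nodes. If at most $L/2$ reports are accurate, then at least $L_g-L/2\ge aL_g$ good nodes are inaccurate. By the Chernoff bound, this has probability at most $\exp(-L_g\psi(a,p))$. Otherwise at least $L-t$ reports are accurate, and Lemma 3.1 applies. ∎

### F. Proof of Theorem 3.3

The constructions adapt the equally spaced configurations of [4], [9], [10]. Split the nodes into three groups, each of size at most $t$, and fix a subspace $W$ of dimension $r-1$.

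We choose unit vectors $p_i,q_i\perp W$ for $i=1,2,3$. Group $i$ reports $W\oplus\operatorname{span}(q_i)$. Candidate $i$ is $W\oplus\operatorname{span}(p_i)$, with projection matrix $P_i$. In both constructions, if candidate $i$ is the truth, then every report outside group $i$ is accurate.

The reports are the same for all three candidates. It therefore suffices to show that every output is far from at least one of them. Some candidate then has this property w.p. at least $1/3$. Let $\Pi$ be the projection matrix of the output.

*Part 1.* Take the $p_i$ at mutual angles of $120^\circ$ in a plane $H\perp W$, and take $q_i\in H$ perpendicular to $p_i$. For $j\ne i$, the lines through $p_i$ and $q_j$ meet at $30^\circ$, so the subspace distance is $1/2$.

Since $\dim(W\oplus H)=r+1$, this space contains a unit vector $z=z_W+z_H$ with $\Pi z=0$. Then $I-\Pi\succeq zz^\top$. Every direction in $H$ is within $30^\circ$ of one of the three candidate lines. So, for some $i$, the squared error is
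$$\langle I-\Pi,P_i\rangle\ge z^\top P_iz\ge\|z_W\|^2+\tfrac34\|z_H\|^2\ge\tfrac34=3\delta^2 .$$

*Part 2.* Let $\sigma=2\delta/\sqrt3$. Take unit vectors $f_i$ at mutual angles of $120^\circ$ in $H$, and a unit vector $f_0\perp W\oplus H$. Put $p_i=\sqrt{1-\sigma^2}f_0+\sigma f_i$, and let $q_i$ be proportional to the sum of the other two $p_j$.

For $j\ne i$, we have $\langle p_i,p_j\rangle=1-\frac32\sigma^2$. Hence $\langle p_i,q_j\rangle^2=1-\frac34\sigma^2=1-\delta^2$, as required.

The nonzero eigenvalues of $\frac13\sum_iP_i$ are 1 (with multiplicity $r-1$), $1-\sigma^2$, $\sigma^2/2$ and $\sigma^2/2$. Since $\sigma^2<1/3$, the top $r$ of them sum to $r-\sigma^2$. So the average of the three squared errors $r-\langle\Pi,P_i\rangle$ is at least $\sigma^2$. ∎

### G. Proof of Theorem 3.4

*Upper bound.* Use the notation of Sec. V-C, with $\lambda=\kappa=\beta>1$. Since $t<|S_0|/2$, Lemma 5.3 applies with $J=S_0$ to the pair $(R_0+\beta X,\ S\cap S_0)$, with the value of $s$ from Setting C. Because $s^2\beta^2=\beta^2-1$,
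$$T_i\le\|a_i+\beta\bar x_i\|^2+(\beta^2-1)(1-\|\bar x_i\|^2)=\|\beta a_i+\bar x_i\|^2=\|Ne_i\|^2 .$$
Together with (5), this gives
$$(1+\beta)n-4\rho_0-4\beta\bar\rho\le\sum_i\|Ne_i\|=\langle Y,N\rangle\le\beta n+\langle Y,\bar X\rangle .$$
Thus $D(Y,\bar X)\le\rho_0+\beta\bar\rho$. By (3), $D(Y,R^*)\le\rho_0+\beta\rho(R^*)\le(1+\beta)\delta^2$.

*Lower bound.* Let $R_1,\dots,R_L$ be the diagonal matrices formed from distinct non-constant rows of the $n\times n$ Sylvester–Hadamard matrix. They belong to $\mathcal R$ and are mutually orthogonal. Set $\delta^2=\frac r2\big(1+(t+1)^{-1/2}\big)$.

Let $Y\in\mathcal R$ be the rule's output, and take the truth to be $R^*=-Y$. The squared error is then $r$. Bessel's inequality gives $\sum_\ell\langle R^*,R_\ell\rangle^2\le n^2$. So at least $L-t$ reports satisfy $|\langle R^*,R_\ell\rangle|\le n/\sqrt{t+1}$, and these have $D(R^*,R_\ell)\le\delta^2$. The ratio $\sqrt r/\delta$ is the claimed constant. ∎

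## VI. Conclusions

When the fraction of faulty reports is in $[1/3,1/2)$, the best constant for subspace aggregation that is valid for all $\delta$ is exactly $\sqrt3$, in every dimension and rank. We have not determined the exact constant for a fixed fraction below $1/3$. There, for deterministic rules and large $L$, its worst-case value over $n$ and $r$ lies between $\sqrt2-o(1)$ and $1.47$. We also do not know whether $\sqrt3$ can be attained in polynomial time.
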